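# A Short Proof of Throughput Optimality for the RAD Scheduler in LLM Inference

Claude

*Autonomous unpublished manuscript*

Bari, Hegde and de Veciana modeled Large Language Model (LLM) inference at the level of GPU tiles and introduced the Resource-Aware Dynamic (RAD) scheduler. Their main theorem states that RAD, with random routing and a large enough cycle parameter, is stable at every arrival rate below an explicit threshold. Their proof embeds a Markov chain in the system, estimates its drift, applies Foster's criterion, and then returns to continuous time.

We prove the same theorem, with the same hypotheses and constants, from one sample-path inequality and the strong law of large numbers. The inequality says that RAD never falls more than a constant behind an ordinary first-come-first-serve queue. It also yields a smaller sufficient cycle parameter and a bound on the mean time to first token. We add a short proof of the companion upper bound, and identify a condition on prefill chunking that this bound needs.

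## 1 Introduction

***LLM inference and tiling.*** A request to an LLM is served in two phases. The *prefill-phase* reads the prompt, possibly in chunks. The *decode-phase* then writes the response, advancing by at most one token per batch. A GPU multiplies matrices in tiles of fixed size, so a batch that does not fill its tiles wastes time.

***The RAD scheduler.*** RAD [2] limits this waste by prefilling in tile-aligned chunks and decoding a full tile of requests at once. It runs smaller decode batches in two situations: when no prompt is waiting, and when it drains its active requests after $n$ admissions. The main result of [2], its Theorem 2, says that $r$ nodes running RAD with large enough $n$ are stable at any arrival rate below $r/\bar T^R$. Here $\bar T^R$ is the mean cost of a request when no tile is wasted.

***Our approach.*** We look back to the last arrival that found no prompt ahead of it. Since that arrival, the first kind of waste can have occurred only at the two ends of the interval, and the second kind at most once per $n$ requests. Hence RAD keeps pace with a single-server queue whose service times are slightly inflated. It follows that every request finds its node empty with probability at least some fixed $p>0$, so a busy period contains at most $1/p$ requests on average.

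***Contributions.*** This paper provides the following.

1. *A Short Proof of the Main Theorem.* We prove [2, Theorem 2] in full, taking only the model and the algorithm from that paper. The proof needs no embedded Markov chain, no estimate of expected cycle times and no drift criterion. See Section 3 and Appendix B.
2. *A Precise Upper Bound.* We prove the companion bound [2, Theorem 1] under a chunking condition that is implicit in its original proof, and show that the bound can fail without it. The main theorem does not need this condition. See Appendix A.
3. *Consequences for Practice.* With fixed tiles, the required value of $n$ drops by a factor equal to the tile width. We also bound the mean Time To First Token (TTFT). See Section 4.

### 1.1 Related Work

*1.1.1 Stability of LLM schedulers.* The closest work is [2], which contains the only earlier proof of the theorem that we know of. We keep two of its ideas: assigning to each request its perfectly tiled cost, and spreading the cost of a drain over $n$ requests. In related models, Dai et al. [4] use fluid limits to show that work-conserving schedulers are throughput optimal, and Nie et al. [10] apply the Foster–Lyapunov criterion under a memory constraint. RAD is not work-conserving, since it may run an underfilled batch however long the queue is.

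*1.1.2 Classical queueing methods.* Our probabilistic tools are standard. Reading the input backwards goes back to Lindley [8] and Loynes [9]. An event on the input that forces the system to forget its past is the idea behind Borovkov's renovating events [3]; see [6] for a survey. Decomposing by the last renewal belongs to Feller's theory of recurrent events [5, Chapter XIII]. Grosof et al. [7] compare a broad class of work-conserving systems with the M/G/1 queue, up to an additive constant. Our contribution is the comparison for RAD in Lemma 1, which makes these tools sufficient.

## 2 Inference System Model

We restate the model of [2] in compact notation.

### 2.1 Requests and batches

The system has $r$ identical nodes and starts empty. Requests arrive as a Poisson process of rate $\lambda>0$. Their prompt and output lengths $(L^P,L^D)$ are i.i.d. pairs of positive integers, independent of the arrival times and bounded by $l^{P,\max}$ and $l^{D,\max}$.

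A *prefill-iteration* processes a chunk of consecutive prompt tokens. After its prompt is processed, a request needs $L^D$ *decode-iterations*, at token positions $L^P+1,\dots,L^P+L^D$, and then departs. A node runs one batch of iterations at a time, without preemption. A batch holds at most one iteration of each request.

### 2.2 Batch execution time

Each batch uses a tile configuration $\mathbf t=(t_{\rm row},t_{\rm col},t_{\rm red})$ from a finite set $\mathcal T$. Write $[x]_u=u\lceil x/u\rceil$. By [2, Eq. (7)], a batch of $\tau$ tokens takes time

$$
\frac{\lceil \tau/t_{\rm col}\rceil}{\mu_{\rm Lin}(\mathbf t)}+\frac{\tau}{\mu_{\rm nLin}}
+N\sum_{\text{decodes}}T^{D,SA}(x)
+\kappa(\mathbf t)\sum_{\text{chunks}}[c]_{t_{\rm col}}\big([x]_{t_{\rm row}}+[x]_{t_{\rm red}}\big). \tag{1}
$$

Here $x$ is the position of the last token of an iteration, and $c$ is the size of a chunk. The four terms are the times for linear operations, non-linear operations, decode attention over $N$ layers, and prefill attention. All coefficients are positive. In the notation of [2], $\kappa(\mathbf t)=Nd/(s\mu(\mathbf t)\,t_{\rm row}t_{\rm col}t_{\rm red})$.

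**Assumption 1.** *Some configuration $\mathbf t^*\in\mathcal T$ minimizes both $\kappa(\mathbf t)$ and $1/(t_{\rm col}\,\mu_{\rm Lin}(\mathbf t))$.*

Both quantities are inversely proportional to the FLOP rate, so this is Assumption 1 of [2]. Assumption 2 of [2] is already built into (1). We set

$$
b=t^*_{\rm col},\qquad \ell=\operatorname{lcm}(t^*_{\rm row},t^*_{\rm col},t^*_{\rm red}),\qquad \kappa=\kappa(\mathbf t^*),\qquad
\gamma=\frac1{b\,\mu_{\rm Lin}(\mathbf t^*)}+\frac1{\mu_{\rm nLin}}.
$$

The *work* of a request is

$$
w=\gamma(L^P+L^D)+\kappa L^P(L^P+\ell)+N\sum_{x=L^P+1}^{L^P+L^D}T^{D,SA}(x). \tag{2}
$$

It is bounded by a constant $w^{\max}$. With $l=l^{P,\max}+l^{D,\max}$, the two constants of [2] are

$$
\bar T^R=\mathbb E[w],\qquad
T^{\max}=\max_{\mathbf t\in\mathcal T}\frac{l}{\mu_{\rm Lin}(\mathbf t)}+\frac{l}{\mu_{\rm nLin}}+N\sum_{x=1}^{l}T^{D,SA}(x).
$$

## 3 Throughput Optimality of RAD

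### 3.1 The resource planner and the scheduler

The *uniformly random resource planner* sends each request to an independently and uniformly chosen node. Each node keeps a set $\mathcal P$ of prefill-phase requests, a set $\mathcal D$ of decode-phase requests, and a counter that starts at zero.

**Algorithm 1** (RAD with parameter $n$ [2]). Repeatedly add new arrivals to $\mathcal P$ and take the first applicable step.

1. *Idle.* If $\mathcal P=\mathcal D=\emptyset$, wait for an arrival.
2. *Decode.* If $|\mathcal D|=b$, or $\mathcal P=\emptyset$, or the counter equals $n$, run a batch with one decode-iteration for each request in $\mathcal D$. Remove the completed requests. If $\mathcal D$ is now empty, reset the counter to zero.
3. *Prefill.* Process the whole prompt of the oldest request in $\mathcal P$, using one chunk of $\ell$ tokens per batch. Move this request to $\mathcal D$ and increase the counter by one.

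Thus $|\mathcal D|\le b$ at all times, and the counter is zero whenever $\mathcal D$ is empty. Call a decode batch *short* if it has fewer than $b$ iterations. A short batch may use any configuration in $\mathcal T$, chosen by a fixed rule from its contents. All other batches use $\mathbf t^*$.

### 3.2 Throughput characterization

We begin with the limit that applies to all policies. Let $\phi(L)$ be the least total prefill attention time of a prompt of length $L$, over all chunkings and permitted tilings. Let $\underline w$ be the expression (2) with $\kappa L^P(L^P+\ell)$ replaced by $\phi(L^P)$.

**Theorem 1 (Upper Bound).** *Let Assumption 1 hold, and let $Q(t)$ count the pending requests in the system. If $\lambda\mathbb E[\underline w]>r$, there is an $\alpha>0$ such that, under every planner and scheduler, $\liminf_{t\to\infty}Q(t)/t>\alpha$ almost surely. In particular, this holds whenever $\lambda\bar T^R>r$, provided that*

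$$
\phi(L^P)\ge\kappa L^P(L^P+\ell)\quad\text{almost surely.} \tag{3}
$$

The last assertion is [2, Theorem 1] with (3) made explicit. Condition (3) says that no chunking does better than chunks of size $\ell$, which is asserted in [2, Appendix B.1]. Appendix A proves Theorem 1 and examines this condition.

The main theorem uses one more assumption. Together with the bounded lengths of Section 2.1, it amounts to Assumptions 3 and 4 of [2].

**Assumption 2.** *Prompt lengths are multiples of $\ell$, and each node has enough memory for $b$ requests of maximal length.*

**Theorem 2 (Throughput Optimality of RAD [2, Theorem 2]).** *Let Assumptions 1 and 2 hold, let the planner be uniformly random, and let every node run RAD. Suppose that, for some $\varepsilon>0$,*

$$
\lambda\bar T^R\le r(1-\varepsilon)\qquad\text{and}\qquad n>\frac{(b-1)\,T^{\max}}{\varepsilon\,\bar T^R}.
$$

*Then the number of pending requests at each node is a positive-recurrent regenerative process.*

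The conclusion means that the sample path splits into i.i.d. cycles of finite mean length [11]. To prove it, we add $(b-1)T^{\max}/n$ to the work of each request and compare RAD with a queue that serves these inflated requests one at a time. The condition on $n$ keeps the load of that queue below one. Appendix B gives the complete proof.

## 4 Practical Insights from the Proof

Appendix B uses a constant $K$ that bounds the time wasted on short batches between two consecutive prefills. It sets $v=w+K/n$ and $C=b\,w^{\max}+3K$.

*A smaller $n$ suffices.* The proof takes $K=(b-1)T^{\max}$, but works with any valid bound $K$ for which $\lambda(\bar T^R+K/n)<r$. Suppose that short batches also use $\mathbf t^*$. Then each wastes at most $(1-1/b)/\mu_{\rm Lin}(\mathbf t^*)$, and we may take

$$
K=\Big(1-\frac1b\Big)\frac{l^{D,\max}}{\mu_{\rm Lin}(\mathbf t^*)}\le\frac{(b-1)T^{\max}}{b}.
$$

The threshold on $n$ in Theorem 2 can then be divided by $b$, which is typically 64 or more.

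*The mean TTFT is bounded.* The first token of a request appears when its prefill ends. By Lemma 1, this is at most $C$ after the request would leave a first-come-first-serve M/G/1 queue with arrival rate $\lambda/r$ and service time $v$. In a stable M/G/1 queue started empty, each mean sojourn time is at most the stationary one, which is given by the Pollaczek–Khinchine formula [1]. Under the hypotheses of Theorem 2, the $m$th request at a node therefore satisfies, for every $m$,

$$
\mathbb E[\mathrm{TTFT}_m]\le C+\mathbb E[v]+\frac{\lambda\,\mathbb E[v^2]}{2\,(r-\lambda\,\mathbb E[v])}.
$$

## 5 Conclusion

The stability of RAD rests on one deterministic fact: while a prompt is waiting, RAD wastes a bounded amount of time per $n$ admissions. Measuring this waste from the last arrival that found no prompt ahead of it reduces the theorem to a statement about a random walk with positive drift. The same comparison lowers the required cycle parameter and bounds the time to first token.

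## A Proof of the Upper Bound

Nothing in this appendix is used in the proof of Theorem 2.

### A.1 Proof of Theorem 1

In each batch, charge every request $\gamma$ per token, plus its own attention term in (1). By Assumption 1, the charges add up to at most the duration of the batch. A completed request has been charged at least $\underline w$, wherever it was served. The batches finished by time $t$ have total duration at most $rt$. Hence, if $A(t)$ counts arrivals and $B$ is a constant bounding $\underline w$,

$$
B\,Q(t)\ge\sum_{j\le A(t)}\underline w_j-rt.
$$

The strong law of large numbers gives $\liminf_{t\to\infty} Q(t)/t\ge(\lambda\mathbb E[\underline w]-r)/B>0$ almost surely. Finally, (3) implies $\mathbb E[\underline w]\ge\bar T^R$. □

### A.2 The chunking condition

Two optimal configurations for the A100 GPU are listed in [2], and they behave differently.

*Condition (3) holds if prefills must use $\mathbf t^*$ and $b=\ell$.* An example is $\mathbf t^*=(128,256,32)$. Put $F(x)=x(x+\ell)$. A chunk of size $c$ ending at position $x\ge c$ has attention time at least

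$$
2\kappa x\max(c,\ell)\ \ge\ \kappa\big(2xc+c(\ell-c)\big)\ =\ \kappa\big(F(x)-F(x-c)\big).
$$

Summing over the chunks gives (3).

*Condition (3) cannot be dropped.* Take $r=1$, $\mathbf t^*=(256,128,32)$ and $L^P=256$. One chunk of 256 tokens has attention time $128\cdot1024\,\kappa$. Two chunks of 128 tokens have attention time $128\,(384+512)\,\kappa$, and the other terms of (1) have the same total. Appendix B therefore applies to RAD with chunks of 128 tokens, with $w$ reduced by $128^2\kappa$. For large $n$, this scheduler is stable at some $\lambda>1/\bar T^R$. Its node then empties at arbitrarily late times, so $Q(t)$ does not grow linearly.

## B Proof of Throughput Optimality of RAD

The proof has three steps.

1. Section B.1 compares RAD with a single-server queue on every sample path.
2. Section B.2 deduces that each request finds its node empty with probability at least some $p>0$.
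3. Section B.3 concludes that the mean regeneration time is at most $r/(\lambda p)$.

Fix a node and number its requests in order of arrival. Request $j$ has arrival time $a_j>0$ and work $w_j$. Put

$$
K=(b-1)T^{\max},\qquad v_j=w_j+K/n,\qquad C=b\,w^{\max}+3K.
$$

### B.1 A sample-path bound

RAD prefills whole prompts in order of arrival, so its schedule reads

$$
\text{prefill }1,\quad \text{run }1,\quad \text{prefill }2,\quad \text{run }2,\quad\dots
$$

Here *run* $j$ is the possibly empty sequence of decode batches that follows prefill $j$. Let $f_j$ be the end time of prefill $j$, and $e_j\ge f_j$ the end time of run $j$. Let $f_0=0$, and let run $0$ be empty.

Assign work $\gamma\ell+2\kappa k\ell^2$ to the $k$th chunk of a prompt, and work $\gamma+NT^{D,SA}(x)$ to a decode-iteration at position $x$. Over request $j$, these amounts sum to $w_j$. Define the *waste* of a batch as its duration minus the work of its iterations. By (1), only short batches have nonzero waste, and each wastes at most its linear term, which is at most $(b-1)\max_{\mathbf t}1/\mu_{\rm Lin}(\mathbf t)$.

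During a run, no request joins $\mathcal D$ and every batch advances all of $\mathcal D$. A run therefore has at most $l^{D,\max}$ batches. By the definition of $T^{\max}$, *each run wastes at most $K$*.

**Lemma 1.** *For every $m\ge1$,*

$$
e_m\le C+\max_{1\le i\le m}\,(a_i+v_i+\dots+v_m).
$$

The maximum is the departure time of request $m$ from a first-come-first-serve queue with service times $v_j$.

*Proof.* Let $i\le m$ be the largest index with $a_i>f_{i-1}$; the index $1$ has this property. For $i\le j<m$, request $j+1$ is then already waiting when prefill $j$ ends. So the node never idles during $[a_i,e_m]$, and $e_m-a_i$ is at most the total work and waste of prefills $i,\dots,m$ and runs $i-1,\dots,m$.

*Work.* These batches serve only requests $i,\dots,m$ and the at most $b$ requests in $\mathcal D$ at the start of run $i-1$. Their work is at most $b\,w^{\max}+w_i+\dots+w_m$.

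*Waste.* For $i\le j<m$, the set $\mathcal P$ is nonempty throughout run $j$. So this run can contain a short batch only if prefill $j$ raised the counter to $n$. In that case the run continues until $\mathcal D$ is empty, and the counter is reset. Such indices $j$ are thus at least $n$ apart, and there are at most $1+(m-i)/n$ of them. Counting runs $i-1$ and $m$ as well, the waste is at most $3K+(m-i)K/n$.

Adding the two bounds gives $e_m-a_i\le C+v_i+\dots+v_m$. □

**Remark 1.** The drift estimate in [2, Appendix C] takes a cycle of RAD that starts with at least $n$ pending requests to complete exactly $n$ of them. The counter can in fact reset sooner. For example, if $n>b$ and all output lengths are equal, the first $b$ requests finish together. Lemma 1 is unaffected by such early resets.

### B.2 The probability of finding the node empty

Call a request *fresh* if it finds the node empty on arrival. Random routing makes the arrivals at the node Poisson with rate $\lambda/r$. Hence the gaps $g_j=a_{j+1}-a_j$ are exponential with mean $r/\lambda$, and the triples $Z_j=(g_j,L^P_j,L^D_j)$ are i.i.d.

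**Lemma 2.** *Under the conditions of Theorem 2, there is a $p>0$ such that $\mathbb P(m\text{ is fresh})\ge p$ for all $m\ge1$.*

*Proof.* The variables $\xi_j=g_j-v_j$ are i.i.d. Their mean is positive, because

$$
\lambda\,(\bar T^R+K/n)<\lambda\bar T^R(1+\varepsilon)\le r(1-\varepsilon^2)<r.
$$

By the strong law of large numbers, $Y=\inf_{k\ge1}\sum_{j=2}^k\xi_j$ is almost surely finite. The variable $\xi_1$ is independent of $Y$ and unbounded above. Therefore

$$
p:=\mathbb P(\xi_1+Y>C)>0.
$$

Request $1$ is always fresh. Request $m+1$ is fresh if $a_{m+1}>e_m$, since with $\mathcal P$ empty RAD stops decoding only when $\mathcal D$ is empty too. By Lemma 1, we have $a_{m+1}>e_m$ whenever

$$
\xi_i+\dots+\xi_m>C\qquad\text{for all }1\le i\le m.
$$

Reversing the order of $\xi_1,\dots,\xi_m$ preserves their joint law. So this event has probability

$$
\mathbb P(\xi_1+\dots+\xi_k>C\text{ for all }1\le k\le m)\ge p. \qquad\square
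$$

### B.3 Proof of Theorem 2

Whether request $m$ is fresh is determined by $Z_1,\dots,Z_{m-1}$. If it is fresh, then at time $a_m$ the node holds only this request and the counter is zero, just as at time $a_1$. The later evolution is driven by $Z_m,Z_{m+1},\dots$, so it is independent of the past and has the same law as the evolution from $a_1$. Fresh arrivals are therefore regeneration times.

Let $M+1$ be the index of the second fresh request, with $M=\infty$ if there is none. Among requests $1,\dots,m$, exactly one is the last to be fresh. Splitting on its index $m-k+1$ and using Lemma 2,

$$
1=\sum_{k=1}^m\mathbb P(m-k+1\text{ is fresh})\,\mathbb P(M\ge k)\ \ge\ p\sum_{k=1}^m\mathbb P(M\ge k).
$$

Letting $m\to\infty$ gives $\mathbb E[M]\le1/p$. The event $\{M\ge j\}$ is determined by $Z_1,\dots,Z_{j-1}$, so it is independent of $g_j$. The mean length of a regeneration cycle is thus

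$$
\mathbb E[a_{M+1}-a_1]=\sum_{j\ge1}\mathbb E\big[g_j\mathbf 1\{M\ge j\}\big]=\frac r\lambda\,\mathbb E[M]\le\frac{r}{\lambda p}<\infty.
$$

Hence the number of pending requests at the node is a positive-recurrent regenerative process. □

**Remark 2.** Each idle period is exponential with mean $r/\lambda$ and independent of the past. The cycles may therefore also be cut at time $0$ and at the instants when the node empties, as in [2]. Their mean length is the same.
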